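# Which Pairs Can Be Mixed? Optimal Locality Graphs for Local Mixup

Claude

*Autonomous unpublished manuscript*

## Abstract

*Local Mixup* interpolates training samples along the edges of a graph, in the hope that the virtual samples will not contradict each other. We ask which graphs guarantee this. We define the *cost* of a graph as the factor by which its virtual samples raise the Lipschitz constant needed to fit the training set. For $K$-nearest neighbor ($K\ge2$), thresholded and exponential graphs, the cost is unbounded, even on uniform random data. In contrast, we prove that the relative neighborhood graph costs at most $\sqrt2$ in classification and $\sqrt3$ in regression, for every dataset in every dimension. Both constants are sharp. More generally, among rules that discard a pair when some third sample is badly placed, we determine the unique largest one of cost at most $C$. In dimension three and above, it is a $\beta$-skeleton for classification and a new explicit graph for regression ($C\ge\sqrt3$). We also prove a version of Kirszbraun's theorem in which the extension is affine on a family of simplices.

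## 1 Introduction

*Mixup* (Zhang et al., 2018) trains a model on convex combinations of pairs of samples and of their labels. These virtual samples can collide with real samples, or with each other, while carrying different labels. Guo et al. (2019) call this *manifold intrusion*.

To limit it, Baena et al. (2022) proposed *Local Mixup*, which weights each pair according to a locality graph. They point out that exact collisions are not to be expected in high dimension, and that the effect of virtual samples is then seen in the Lipschitz constant they force on the model. They show that a lower bound on this constant grows with the radius of a thresholded graph. They give no upper bound, and leave the choice of the graph to future work.

In this paper we reverse their point of view. We fix in advance how much the Lipschitz constant may grow, and ask for the largest graph that respects this budget on every dataset. It is not obvious that any connected graph does. A conflict involves two segments, hence four samples, and the guarantee must hold whatever the labels, the dimension and the number of samples. It turns out that a test on triples of inputs is enough, and that there is a best test.

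Our contributions are the following:

- We show that the three graphs proposed for *Local Mixup* have a cost that grows polynomially with the number of samples on uniform data (Proposition 3.1).
- We determine the unique largest triple-based rule with a given cost, for classification and for regression (Theorem 4.1).
- We deduce sharp constants $\sqrt2$ and $\sqrt3$ for the relative neighborhood graph. No triple-based rule that mixes every sample does better (Corollary 4.6).
- We prove an extension theorem that covers label-dependent graphs and mixtures of any number of samples (Theorem 4.3).

## 2 Related Work

**Notations:** A dataset $\mathcal D$ is a finite set of inputs $X\subset\mathbb R^d$ with labels $y_a\in\mathbb R^m$, $a\in X$, not all equal. Norms are Euclidean, and $x_+=\max(x,0)$. In *regression* the labels are arbitrary. In *classification* they are one-hot vectors, with any number of classes, rescaled so that distinct labels are at distance 1. We write
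$$\operatorname{Lip}(\mathcal D)=\max_{a\ne b}\frac{|y_a-y_b|}{|a-b|}.$$

Let $G$ be a graph on $X$. A *link* is an edge of $G$ or a pair $\{a,a\}$. The *virtual samples* are the points
$$\big(\lambda a+(1-\lambda)b,\ \lambda y_a+(1-\lambda)y_b\big),$$
where $\{a,b\}$ is a link and $\lambda\in[0,1]$. They include the real samples.

**Definition 2.1 (Cost).** Let $\operatorname{Lip}(\mathcal D,G)$ be the least Lipschitz constant of a map $f:\mathbb R^d\to\mathbb R^m$ that fits all virtual samples, or $\infty$ if there is none. The *cost* of $G$ on $\mathcal D$ is $\operatorname{Lip}(\mathcal D,G)/\operatorname{Lip}(\mathcal D)$.

For the squared loss and a Beta distribution of $\lambda$, such maps are the Lipschitz models with zero *Local Mixup* loss, whatever positive weights are put on the links. In classification, an $L$-Lipschitz model keeps its prediction within distance $1/(2L)$ of each real sample it fits. The cost is thus the factor lost in this certified radius.

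Kirszbraun's theorem (1934) states that an $L$-Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^m$ has an $L$-Lipschitz extension to $\mathbb R^d$. Hence $\operatorname{Lip}(\mathcal D,G)\le L$ if and only if $|\tilde y-\tilde y'|\le L|\tilde x-\tilde x'|$ for any two virtual samples $(\tilde x,\tilde y)$ and $(\tilde x',\tilde y')$. Projecting the outputs onto the convex hull of the labels does not increase $L$.

**Mixup and manifold intrusion:** Guo et al. (2019) learn which interpolations to avoid. Other methods choose pairs by label similarity (Yao et al., 2022) or optimal transport (Greenewald et al., 2023), or adapt the distribution of $\lambda$ to the distance (Bouniot et al., 2025). Chidambaram et al. (2022) prove that, under a non-collinearity assumption, the optimal *Mixup* classifier fits the training labels and is continuous at the training inputs. That result is qualitative and does not control conflicts between two virtual samples. We know of no earlier distribution-free bound on the cost of a connected graph.

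**Proximity graphs:** The Gabriel graph (Gabriel and Sokal, 1969), the relative neighborhood graph (Toussaint, 1980) and the $\beta$-skeletons (Kirkpatrick and Radke, 1985) join two points when a region between them is empty. García et al. (2012) used the first two empirically to choose pairs in SMOTE. It is classical that Gabriel edges do not cross in the plane (Matula and Sokal, 1980).

The closest work is that of Cardinal et al. (2009), who seek the extremal planar regions that guarantee properties such as the absence of crossings. We take from them the idea of optimizing over regions, and the necessity of the Gabriel disc in Theorem 4.1(i) is a crossing argument of their kind. Our question is metric and is posed in every dimension. The distinction matters: we will see that the Gabriel graph has unbounded cost in $\mathbb R^3$.

**Our approach:** We view the samples in the joint space of inputs and labels, with the indefinite form $L^2|x|^2-|y|^2$. In Theorem 4.3 we carry over to this space the circumcentric subdivision of well-centered meshes (VanderZee et al., 2010), and combine it with the positivity of the energy distance on the line (Székely and Rizzo, 2013). For the complete graph, Corollary 4.4 also follows from Blumenthal's theorem that the square root of a four-point metric is Euclidean (Blumenthal, 1953). The optimal rule for regression needs a separate argument.

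## 3 The Cost of the Usual Locality Graphs

Baena et al. (2022) consider three graphs. The $K$-nearest neighbor graph mixes each sample with its $K$ closest ones. The thresholded graph mixes pairs at distance at most $\varepsilon$. The exponential graph gives a positive weight to every pair, so for our purpose it is complete. We first show that short edges do not keep the cost bounded.

**Proposition 3.1.** *Fix $d\ge3$ and $\varepsilon_0,\delta>0$. Draw $n$ independent uniform inputs in $[0,1]^d$, with independent fair binary labels. Let $G$ be the $K$-nearest neighbor graph with $K\ge2$, the thresholded graph with $\varepsilon\ge\varepsilon_0n^{-1/d}$, or the complete graph. With probability tending to 1, the cost of $G$ is at least $n^{\frac{2}{d(d-2)}-\delta}$.*

*Proof.* We may take $\delta$ small, so that $\tau=n^{-1/(d-2)+\delta/3}\to0$. Cut the cube into cells of side $1/M$, where $M=\lceil\sqrt d\,n^{1/d}/\varepsilon_0\rceil$. The expected number of cells with exactly four samples is of order $n$. Moving one sample changes this number by at most 2, so by the bounded differences inequality it is of order $n$ with probability tending to 1.

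Rescale such a cell to $[-100,100]^d$. Call it *bad* if its samples can be named $a,b,c,c'$ so that:

- they are within $10^{-2}$ of $-3e_1,\ e_1,\ -3e_2,\ e_2$ respectively;
- $a,b$ are in one class and $c,c'$ in the other;
- the segments $[a,b]$ and $[c,c']$ are at distance at most $\tau$.

In a bad cell, $b$ is one of the two nearest neighbors of $a$, because $4.02<\sqrt{18}-0.02$. The same holds for $c'$ and $c$. Before rescaling, the cell has diameter at most $\varepsilon_0n^{-1/d}$. Both segments are therefore edges of each of the three graphs.

Suppose $a,b,c$ are within $10^{-4}$ of their targets. The points $c'$ for which the segments meet then include a two-dimensional disc of radius $10^{-3}$, centered within $10^{-3}$ of $e_2$. Its $\tau$-neighborhood has volume of order $\tau^{d-2}$. Given the cell counts, the four-sample cells are thus bad independently, each with probability at least a constant times $\tau^{d-2}$.

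Since $n\tau^{d-2}\to\infty$, a bad cell exists with probability tending to 1, and then $\operatorname{Lip}(\mathcal D,G)\ge200M/\tau$. By a union bound, with probability tending to 1 no two inputs are closer than $n^{-2/d-\delta/3}$, so $\operatorname{Lip}(\mathcal D)\le n^{2/d+\delta/3}$. We conclude using $\frac1d+\frac1{d-2}-\frac2d=\frac2{d(d-2)}$. ∎

## 4 Optimal Locality Graphs

### 4.1 Veto rules

For a triple $(a,b;c)$ of distinct points, let $r\le R$ be the distances from $c$ to $a$ and $b$, in increasing order. Put
$$g=\langle a-c,b-c\rangle=\frac{r^2+R^2-|a-b|^2}{2},\qquad t=\frac g{rR}.$$
Thus $t$ is the cosine of the angle at $c$. To *push* $c$ is to move it perpendicularly away from the line $ab$. This adds the same positive amount to $g$, $r^2$ and $R^2$.

**Definition 4.1 (Veto rule).** A *veto rule* declares each triple $(a,b;c)$ to pass or fail, as a function of $(|a-b|,r,R)$, in such a way that a passing triple still passes when $c$ is pushed. Its graph on $X$ joins $a$ and $b$ when $(a,b;c)$ passes for every other $c\in X$.

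The classification or regression *cost* of a rule in $\mathbb R^d$ is the supremum of its cost over all datasets of that type. A rule is *contained* in another if its graph is always a subgraph of the other's.

On three or more samples, vanilla training, classical *Mixup* and thresholded graphs are all given by veto rules. We will need three more:

| Rule | A triple passes when |
|---|---|
| $\mathsf G$ | $g>0$ |
| $\mathsf B_C$, for $C\ge1$ | $C^2g\ge r^2$ |
| $\mathsf S_C$, for $C\ge\sqrt3$ | $(C^2-1)\left(\dfrac{C^2g}{r^2}-1\right)\ge\left(1-\dfrac{C^2g}{rR}\right)_+^2$ |

The rule $\mathsf G$ gives the Gabriel graph. The rule $\mathsf B_C$ gives the lune-based $\beta$-skeleton with $\beta=C^2/(C^2-1)$. Indeed, $C^2g<|a-c|^2$ says that $c$ is in the open ball with diameter $[a,a+\beta(b-a)]$, a half-space if $C=1$, and similarly for $b$. For $C=\sqrt2$ the test reads $R\ge|a-b|$, which defines the relative neighborhood graph. The rule $\mathsf S_C$ appears to be new.

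It is convenient to write $\kappa=C^2$ and
$$h=\frac{\kappa g/r^2-1}{\kappa-1},\qquad \xi=\frac{1-\kappa t}{\kappa-1}.\tag{1}$$
The test of $\mathsf S_C$ is then $h\ge\xi_+^2$. If $g\ge0$, then $\xi\le1/(\kappa-1)\le1/2$. If $g\ge r^2/(\kappa-1)$, then $h\ge1/(\kappa-1)^2$. So, triple by triple,
$$\mathsf B_{\sqrt{C^2-1}}\subset\mathsf S_C\subset\mathsf B_C\subset\mathsf G.\tag{2}$$

Pushing clearly preserves the tests of $\mathsf G$ and $\mathsf B_C$. For $\mathsf S_C$, triples with $g\ge r^2$ pass by (2), and pushing preserves this inequality. If $0<g<r^2$, pushing increases both $g/r^2$ and $t$. All three are therefore veto rules.

Our main result is the following.

**Theorem 4.1 (Largest graph of a given cost).** *Consider a veto rule in $\mathbb R^d$.*

*(i) Let $d=2$ and $C\ge\sqrt2$. For either task, its cost is at most $C$ if and only if it is contained in $\mathsf G$.*

*(ii) Let $d\ge3$ and $C\ge1$. Its classification cost is at most $C$ if and only if it is contained in $\mathsf B_C$.*

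*(iii) Let $d\ge3$ and $C\ge\sqrt3$. Its regression cost is at most $C$ if and only if it is contained in $\mathsf S_C$.*

Removing edges cannot increase the cost, so for the "if" parts it suffices to treat $\mathsf G$, $\mathsf B_C$ and $\mathsf S_C$ themselves. We do so in Sections 4.2 and 4.3, and prove the converses in Section 4.4.

### 4.2 Low dimension

In dimension 1, $\mathsf G$ joins consecutive inputs, and piecewise linear interpolation shows that its cost is 1. For the plane we use a reduction that is valid in every dimension.

Given two links $\{a,b\}$ and $\{c,c'\}$, set
$$u_1=a-c,\quad u_2=b-c,\quad u_3=b-c',\quad u_4=a-c'.$$
Let $v_1,\dots,v_4$ be the corresponding differences of labels. Write $r_i=|u_i|$ and $g_{ij}=\langle u_i,u_j\rangle$. Note that $u_1+u_3=u_2+u_4$.

We call $\{1,3\}$ and $\{2,4\}$ the *diagonals*, and the other pairs of indices *adjacent*. The adjacent products $g_{12},g_{23},g_{34},g_{14}$ are the values of $g$ for the triples
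$$(a,b;c),\quad(c,c';b),\quad(a,b;c'),\quad(c,c';a).\tag{3}$$
In a subgraph of $\mathsf G$, an adjacent product is therefore positive unless one of its vectors is zero. This remains true when $a=b$ or $c=c'$.

**Lemma 4.2.** *The differences between a virtual sample of $\{a,b\}$ and one of $\{c,c'\}$ are exactly the convex combinations of the four points $(u_i,v_i)$. Suppose that for any two links of $G$ there is a diagonal such that*
$$\Big(\sum_{i\in I}\pi_ir_i\Big)^2\le C^2\,\Big|\sum_{i\in I}\pi_iu_i\Big|^2\tag{4}$$
*for both three-element sets $I$ containing it and all $\pi_i\ge0$. Then $G$ has cost at most $C$ for any labels.*

*Proof.* The difference is an affine function of the two mixing coefficients. It sends the corners of $[0,1]^2$, in cyclic order, to the points $(u_i,v_i)$, which gives the first claim. The chosen diagonal cuts the square into two triangles, so each difference $(u,v)$ equals $\sum_{i\in I}\pi_i(u_i,v_i)$ for one of the two sets $I$. Then
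$$|v|\le\operatorname{Lip}(\mathcal D)\sum_{i\in I}\pi_ir_i\le C\operatorname{Lip}(\mathcal D)\,|u|.\qquad∎$$

*Proof of Theorem 4.1(i), "if".* We check (4) with $C^2=2$. If some $u_i$ is zero, take the diagonal containing $i$. The other two indices of $I$ are adjacent, so their product is nonnegative and (4) follows from Cauchy–Schwarz.

Otherwise all adjacent products are positive. Each $u_i$ then has positive product with $u_1+u_3=u_2+u_4$. Let $\theta_i\in(-\pi/2,\pi/2)$ be its signed angle with this vector. We have $\theta_1\theta_3\le0$ and $\theta_2\theta_4\le0$. Matching each odd index with an even index on the opposite side gives
$$|\theta_1-\theta_3|+|\theta_2-\theta_4|=\sum_i|\theta_i|<\frac\pi2+\frac\pi2 .$$
So one diagonal spans an angle less than $\pi/2$. For either set $I$ containing it, the three vectors lie in a sector of angle less than $\pi/2$. Projecting them onto its bisector gives (4). ∎

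The constant $\sqrt2$ is sharp for $\mathsf G$. Take an isosceles triangle whose apex angle increases to $\pi/2$, with the apex in one class and the base in another.

### 4.3 High dimension

#### 4.3.1 An extension theorem, and classification

Fix $L\ge\operatorname{Lip}(\mathcal D)$. Write $z_a=(a,y_a)$ and consider the quadratic form
$$\Phi(x,y)=L^2|x|^2-|y|^2 .$$

**Definition 4.2 (Mixable set).** A nonempty set $\sigma\subset X$ is *centered* if there are a point $o_\sigma\in\operatorname{conv}\{z_a:a\in\sigma\}$ and a real number $V_\sigma$ such that
$$\Phi(z_c-o_\sigma)\ge V_\sigma\quad\text{for all }c\in X,\text{ with equality for }c\in\sigma.$$
It is *$L$-mixable* if all its nonempty subsets are centered.

Singletons are centered because $L\ge\operatorname{Lip}(\mathcal D)$.

**Theorem 4.3 (Extension that is affine on simplices).** *There is an $L$-Lipschitz map $f:\mathbb R^d\to\mathbb R^m$ such that*
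$$f\Big(\sum_{a\in\sigma}\lambda_aa\Big)=\sum_{a\in\sigma}\lambda_ay_a$$
*for every $L$-mixable set $\sigma$ and every probability vector $\lambda$ on $\sigma$.*

*Proof.* Fix $(o_\sigma,V_\sigma)$ for each centered set. Let $p$ and $q$ be convex combinations of the points $z_a$ of two mixable sets. By Kirszbraun's theorem it suffices to show that $\Phi(p-q)\ge0$.

*Comparing centers.* Let $\sigma,\tau$ be centered, and write $o_\tau=\sum_{a\in\tau}w_az_a$ as a convex combination. Expanding the quadratic form gives
$$\sum_{a\in\tau}w_a\Phi(z_a-o_\sigma)=\Phi(o_\tau-o_\sigma)+V_\tau .$$
The left side is at least $V_\sigma$, with equality if $\tau\subset\sigma$. Exchanging the two sets, we obtain
$$\Phi(o_\sigma-o_\tau)\ge|V_\sigma-V_\tau|,\quad\text{with equality if }\sigma,\tau\text{ are nested.}\tag{5}$$

*Subdividing.* Let $p=\sum_{a\in\sigma}\lambda_az_a$ with $\sigma$ mixable. Let $w$ be the weights of $o_\sigma$, and put $s=\min_{w_a>0}\lambda_a/w_a\le1$. The vector $\lambda-sw$ is nonnegative and has a zero coordinate. So either $p=o_\sigma$, or $p=s\,o_\sigma+(1-s)p'$ with $p'$ a convex combination over a proper subset of $\sigma$. By induction, $p=\sum_i\mu_io_{\sigma_i}$ is a convex combination of the centers of nested sets. Likewise $q=\sum_j\nu_jo_{\tau_j}$.

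*Reducing to the line.* As for any quadratic form,
$$\begin{aligned}\Phi(p-q)={}&\sum_{i,j}\mu_i\nu_j\Phi(o_{\sigma_i}-o_{\tau_j})\\&-\tfrac12\sum_{i,i'}\mu_i\mu_{i'}\Phi(o_{\sigma_i}-o_{\sigma_{i'}})-\tfrac12\sum_{j,j'}\nu_j\nu_{j'}\Phi(o_{\tau_j}-o_{\tau_{j'}}).\end{aligned}$$
Apply the inequality in (5) to the first sum and the equality to the other two. Since $|V-V'|=\int(\mathbf 1_{V\le x}-\mathbf 1_{V'\le x})^2dx$, the same expansion read backwards gives
$$\Phi(p-q)\ge\int_{\mathbb R}\Big(\sum_i\mu_i\mathbf 1_{V_{\sigma_i}\le x}-\sum_j\nu_j\mathbf 1_{V_{\tau_j}\le x}\Big)^2dx\ge0.\qquad∎$$

For pairs, we get a test that takes the labels into account.

**Corollary 4.4.** *Let $L\ge\operatorname{Lip}(\mathcal D)$. Suppose that every edge $\{a,b\}$ of $G$ and every other sample $c$ satisfy*
$$\langle y_a-y_c,\,y_b-y_c\rangle\le L^2\langle a-c,\,b-c\rangle.\tag{6}$$
*Then $\operatorname{Lip}(\mathcal D,G)\le L$.*

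*Proof.* Take $o=(z_a+z_b)/2$ and $V=\Phi(z_a-z_b)/4$. Then $\Phi(z_c-o)-V$ is the right side of (6) minus the left side, and it vanishes for $c\in\{a,b\}$. So every edge is $L$-mixable. ∎

*Proof of Theorem 4.1(ii), "if".* We check (6) on an edge of $\mathsf B_C$ with $L=C\operatorname{Lip}(\mathcal D)$. If $c$ is in the class of $a$ or of $b$, the left side is zero and $g>0$. Otherwise the left side is at most 1, and $1\le\operatorname{Lip}(\mathcal D)^2r^2\le L^2g$. ∎

#### 4.3.2 Regression

With arbitrary labels, the left side of (6) can be as large as $\operatorname{Lip}(\mathcal D)^2rR$. Corollary 4.4 then gives no uniform bound, because $\mathsf S_C$ allows angles arbitrarily close to $\pi/2$ when $r\ll R$. We return to Lemma 4.2.

*Proof of Theorem 4.1(iii), "if".* Take two links of $\mathsf S_C$, and name their endpoints so that $r_1$ is the smallest of the $r_i$. We use the diagonal $\{1,3\}$. Exchanging the two links exchanges the indices 2 and 4, up to a global sign, so it suffices to prove (4) for $I=\{1,2,3\}$.

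If $g_{13}\ge0$, the three products are nonnegative and
$$\Big|\sum_I\pi_iu_i\Big|^2\ge\sum_I\pi_i^2r_i^2\ge\frac13\Big(\sum_I\pi_ir_i\Big)^2,$$
which is enough since $\kappa\ge3$.

Suppose now that $g_{13}<0$. Then $r_1>0$, and $u_2$ differs from $u_1$ and $u_3$, so the four samples are distinct. Put $t_{ij}=g_{ij}/(r_ir_j)$ and $\xi_{ij}=(1-\kappa t_{ij})/(\kappa-1)$. For adjacent indices, let $h_{ij}$ be the quantity $h$ of the corresponding triple in (3), so that $h_{ij}\ge(\xi_{ij})_+^2$. Set
$$A=(\xi_{12})_+,\qquad B=(\xi_{23})_+ .$$
Both are at most $1/2$.

*Step 1: the diagonal.* From $u_3=u_2+u_4-u_1$ we get $g_{13}=g_{12}+g_{14}-r_1^2$. In particular $g_{14}<r_1^2$. Since $g_{13}<0$ and $r_3\ge r_1$, we also have
$$t_{13}\ge\frac{g_{12}}{r_1^2}+\frac{g_{14}}{r_1^2}-1 .$$
By (1), this is equivalent to
$$\xi_{13}\le1-h_{12}-h_{14}.\tag{7}$$

*Step 2: we show that $h_{14}\ge B^2$.* If $t_{23}\ge t_{14}$, then $B\le(\xi_{14})_+$ and we are done. Assume $t_{23}<t_{14}$, and let $r\le R$ be the numbers $r_2,r_3$ in increasing order.

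The function $F(x,y)=x^2+y^2-2t_{14}xy$ is convex. Its gradient at $(r_1,r_4)$ has nonnegative entries, because $g_{14}<r_1^2\le r_4^2$. We know that $r\ge r_1$. If we also had $R\ge r_4$, convexity and the law of cosines would give
$$F(r,R)\ge F(r_1,r_4)=|c-c'|^2=r^2+R^2-2t_{23}rR>F(r,R),$$
which is impossible. Hence $R<r_4$, and
$$\frac{g_{23}}{r^2}=t_{23}\frac Rr\le t_{14}\frac{r_4}{r_1}=\frac{g_{14}}{r_1^2}.$$
Therefore $h_{14}\ge h_{23}\ge B^2$.

*Step 3: a sum of squares.* By (7) and Step 2, $\xi_{13}\le1-A^2-B^2$. With $w_i=\pi_ir_i\ge0$, and sums over $I$,
$$\begin{aligned}\frac{\kappa|\sum\pi_iu_i|^2-(\sum w_i)^2}{\kappa-1}&=\sum_iw_i^2-2\sum_{i<j}\xi_{ij}w_iw_j\\&\ge\sum_iw_i^2-2w_2(Aw_1+Bw_3)-2(1-A^2-B^2)w_1w_3\\&=(w_2-Aw_1-Bw_3)^2+(Bw_1-Aw_3)^2\\&\qquad+(1-A^2-B^2)(w_1-w_3)^2 .\end{aligned}$$
This is nonnegative, which proves (4). ∎

The result also applies to models that do not fit the labels exactly.

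**Corollary 4.5.** *Let the loss $\mathcal L$ be jointly convex. Let $\mathbf W$ be symmetric and nonnegative, supported on the links of $\mathsf S_C$, with rows summing to 1. For every $L$-Lipschitz model $f$ there is a $CL$-Lipschitz model $\bar f$, equal to $f$ on $X$, such that for every $\lambda\in[0,1]$,*
$$\sum_{a,b}\mathbf W[a,b]\,\mathcal L\big(\lambda y_a+(1-\lambda)y_b,\ \bar f(\lambda a+(1-\lambda)b)\big)\le\sum_a\mathcal L(y_a,f(a)).$$

*Proof.* Apply Theorem 4.1(iii) to the labels $f(a)$, or take $\bar f$ constant if they are all equal. Then $\bar f$ is affine on each link, and we use convexity term by term. ∎

### 4.4 Optimality

A veto rule sees one triangle at a time. To defeat a rule that accepts a bad triangle, we build a tetrahedron whose four faces are copies of it.

*Proof of Theorem 4.1, "only if".* Suppose a triple with $0\le g<r^2$ passes the rule. Put $p=\sqrt{R^2-g}$, $q=\sqrt{r^2-g}$ and $s=\sqrt g$, and consider the four inputs
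$$a=(0,0,s),\quad b=(p,q,s),\quad c=(0,q,0),\quad c'=(p,0,0).\tag{8}$$
Here $r_1=r_3=r$, $r_2=r_4=R$, and all adjacent products equal $g$. The four triples (3) are congruent to the given one, so $\{a,b\}$ and $\{c,c'\}$ are both edges. Their midpoints are at distance $\sqrt g$.

*(i)* If the rule is not contained in $\mathsf G$, it passes a triple with $g\le0$. After pushing, it passes one with $g=0$. Then (8) is a rectangle in the plane and the two edges are its diagonals. Putting them in different classes gives infinite cost.

In the other two cases, the rule passes a triple that fails $\mathsf B_C$ or $\mathsf S_C$ respectively. Such a triple has $g<r^2$. If $g\le0$, push it until $0<g<r^2/C^2$, where it still fails. We may thus assume $0<g<r^2$ and use (8).

*(ii)* Put $a,b$ in one class and $c,c'$ in another. Then $\operatorname{Lip}(\mathcal D)=1/r$, and the two midpoints show that the cost is at least $r/\sqrt g>C$.

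*(iii)* Take the scalar labels $y_c=0$, $y_a=r$, $y_b=R$ and $y_{c'}=R-r$. Then $v_i=r_i$ for $i\le3$, and $|v_4|=|2r-R|\le r_4$. Along each of the two edges the labels differ by $R-r\le|a-b|$. Hence $\operatorname{Lip}(\mathcal D)=1$.

By Lemma 4.2, for each $\eta\in[0,1)$ there are two virtual samples that differ by
$$u=(1-\eta)\frac{u_1+u_3}2+\eta u_2,\qquad v=w+w',$$
where $w=(1-\eta)r$ and $w'=\eta R$. Since $|u|^2=(g/r^2)w^2+2tww'+w'^2$,
$$\kappa|u|^2-v^2=(\kappa-1)\,(hw^2-2\xi ww'+w'^2).$$
Choose $\eta$ so that $w'=\xi_+w$. The right side becomes $(\kappa-1)(h-\xi_+^2)w^2<0$, so the cost exceeds $C$. ∎

In particular, the Gabriel graph has unbounded cost for $d\ge3$, since it is contained in no $\mathsf B_C$. Also, the example in (ii) only uses segments within a class. Part (ii) therefore holds as well for the lower bound $Q(D)$ of Baena et al. (2022), which only considers such segments.

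We now show that the restriction $C\ge\sqrt3$ only excludes rules that leave some samples unmixed.

**Corollary 4.6.** *Let $d\ge3$. The relative neighborhood graph is connected, and its cost is exactly $\sqrt2$ in classification and $\sqrt3$ in regression. Every veto rule whose graph never has an isolated vertex costs at least as much in both tasks.*

*Proof.* The graph $\mathsf B_{\sqrt2}$ contains every minimum spanning tree, since such a tree never uses the strictly longest side of a triangle. The upper bounds follow from Theorem 4.1 and (2).

Now take a rule without isolated vertices. It must pass every equilateral triangle, for which $g=r^2/2$. By Theorem 4.1(ii), its classification cost is at least $\sqrt2$.

Suppose its regression cost is finite. By the rectangle above, it discards the hypotenuse of every right triangle, so it must keep both legs. For small $\eta>0$, take
$$c=0,\quad a=\eta^2e_1,\quad b=\eta^2e_1+\eta e_2,\quad c'=-e_3 .$$
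In each triple (3) the pair is a leg of a right triangle, so $\{a,b\}$ and $\{c,c'\}$ are edges.

Set $y_c=0$, $y_a=r_1$, $y_b=r_2$ and $y_{c'}=r_2-r_3$. Then $v_i=r_i$ for $i\le3$, and $v_4=1-\eta+O(\eta^2)$ lies in $(0,r_4)$. Together with the triangle inequality on the two edges, this gives $\operatorname{Lip}(\mathcal D)=1$. With weights proportional to $1/r_i$ on $\{1,2,3\}$, Lemma 4.2 shows that the cost is at least
$$\frac{3}{|u_1/r_1+u_2/r_2+u_3/r_3|}\ \xrightarrow[\eta\to0]{}\ \frac3{|e_1+e_2+e_3|}=\sqrt3.\qquad∎$$

In this last example, both edges join a sample to its nearest neighbor. So in regression, the worst-case cost of the whole relative neighborhood graph is that of its subgraph, the 1-nearest neighbor graph.

## 5 Examples

### 5.1 Fixed dimension

The optimal graphs need not be very sparse. The next bound is a standard empty-region computation (see Devroye, 1988).

**Proposition 5.1.** *Let $C>1$, and draw $n$ independent uniform inputs in $[0,1]^d$. As $n\to\infty$, the expected degree of a sample in $\mathsf B_C$ has lower limit at least $\big(4(C^2-1)/(C^2+1)\big)^{d/2}$.*

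*Proof.* Let $\ell=|a-b|$, and let $z$ be the distance from $c$ to the midpoint of $[a,b]$. Then $g=z^2-\ell^2/4$ and $r^2\le z^2+\ell^2/4$. So the triple can only fail if $z<\rho\ell$, where $\rho^2=\frac{C^2+1}{4(C^2-1)}$. With $\omega$ the volume of the unit ball, the expected degree is at least
$$(n-1)\iint\big(1-\omega\rho^d|a-b|^d\big)_+^{n-2}\,da\,db .$$
Substitute $b=a+n^{-1/d}u$. By Fatou's lemma, the lower limit is at least $\int e^{-\omega\rho^d|u|^d}du=\rho^{-d}$. ∎

On the data of Proposition 3.1, one can thus mix each sample with at least $(4/3)^{d/2}$ others on average, asymptotically, at cost at most $\sqrt2$. Mixing it with its two nearest neighbors has a cost that tends to infinity.

### 5.2 High dimension

When distances concentrate, no pair needs to be removed.

**Proposition 5.2.** *Suppose the ratio $\Delta$ of the largest to the smallest distance between inputs is less than $\sqrt2$, and let $C=(1-\Delta^2/2)^{-1/2}$. Then $\mathsf B_C$ is complete, and classical Mixup costs at most $C$ for any labels. In classification, if two classes have at least two samples each, it costs at least $(\Delta^2-1/2)^{-1/2}$.*

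*Proof.* Every triple has $t\ge1-|a-b|^2/(2rR)\ge C^{-2}$, so $C^2g\ge rR\ge r^2$. By Cauchy–Schwarz, (6) holds with $L=C\operatorname{Lip}(\mathcal D)$.

For the lower bound, scale the smallest distance to 1, so that $\operatorname{Lip}(\mathcal D)\le1$. Take $a,b$ in one class and $c,c'$ in another. The squared distance between the two midpoints is
$$\tfrac14\Big(\sum_ir_i^2-|a-b|^2-|c-c'|^2\Big)\le\Delta^2-\tfrac12.\qquad∎$$

For standard Gaussian inputs with $d/\log n\to\infty$, a $\chi^2$ tail bound and a union bound give $\Delta\to1$ in probability. Both bounds then tend to $\sqrt2$. For comparison, the values of $Q(D)$ that Baena et al. (2022) report on CIFAR-10, with and without *Mixup*, have ratio $0.11/0.073\approx1.5$. We do not claim that this dataset satisfies the hypothesis.

Theorem 4.3 also gives the exact cost of mixing $k\ge2$ samples at a time when all inputs are at mutual distance 1. Consider classification with $L=\sqrt k$. For $a\ne c$, the value $\Phi(z_a-z_c)$ is $k$ within a class and $k-1$ across classes.

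Let $|\sigma|\le k$, and let $n_a$ count the members of $\sigma$ in the class of $a$. Take probability weights $w_a\propto1/(k-n_a)$, or uniform weights if $n_a=k$, and put $o=\sum_aw_az_a$. Up to a constant independent of $c$, the value $\Phi(z_c-o)$ equals $\sum_aw_a\Phi(z_a-z_c)$. On $\sigma$ this sum is $k-1-(k-n_c)w_c$, which is constant and at most $k-1$. Outside $\sigma$ it is at least $k-1$.

So every set of at most $k$ samples is $\sqrt k$-mixable. This is optimal when two classes have $k$ samples each, since their barycenters are at distance $1/\sqrt k$.

### 5.3 Discussion

The parameter $C$ does not depend on the scale of the data, and the graphs can be computed from the distance matrix in $O(n^3)$ operations. The guarantee is also local. Removing samples never removes an edge between the remaining ones, so the bound between two virtual samples holds with the Lipschitz constant of their four parents in place of $\operatorname{Lip}(\mathcal D)$.

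Our results have several limits. Optimality is among veto rules, and a rule that inspects labels or quadruples can keep other pairs. We have not determined the best rules for $C<\sqrt3$ in regression, or for $C<\sqrt2$ in the plane. The graph must be built on the whole training set, because edges built on different batches can conflict. Finally, the cost measures how compatible the virtual samples are. We ran no experiments and make no claim about test accuracy.

## 6 Conclusion

We asked which locality graphs prevent manifold intrusion on every dataset, in the sense of a bounded increase of the Lipschitz constant. Mixing only close samples does not achieve this, whereas testing the shape of triangles does. Among such tests there is a unique most permissive one: the Gabriel graph in the plane and, in higher dimension, a $\beta$-skeleton for classification and the graph $\mathsf S_C$ for regression. It would be interesting to find the optimal label-independent rule for mixtures of more than two samples, for which Theorem 4.3 gives a starting point.
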